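# Limits of Synthetic Control Methods by Moment Matching under Common Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato and Ohda (2023) estimate synthetic control weights by matching time-averaged moments, assuming that the treated unit's distribution is a mixture of the untreated units' distributions. We determine how far this approach can be improved when all units share an additive time effect. We consider a fixed number $J\ge3$ of untreated units with independent errors, whose densities are linearly independent and bounded above and below on a common interval. An estimator is *pooled* if it ignores the time order of the treated unit's $T$ pre-treatment outcomes. For i.i.d. time effects, the optimal worst-case rate of pooled estimators is $T^{-1/(4k-2)}$, where $k\ge J-1$ is the number of moments needed to identify the weights. For a Gaussian random walk, it is $T^{-1/4}$. One estimator attains both rates, while keeping the time order gives $T^{-1/2}$. If $J\ge4$ and the time effect is a Gaussian random walk or a linear trend, no estimator based on a fixed number of the treated unit's sample moments is consistent or asymptotically unbiased for all weights. The rate lower bounds follow from a new information inequality for unordered samples.

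## 1 Introduction

Synthetic control methods (SCMs) predict the untreated outcome of a treated unit by a weighted average of other units (Abadie, Diamond and Hainmueller, 2010). With a fixed number of noisy untreated units, least squares generally does not recover the correct weights (Ferman and Pinto, 2021).

Kato and Ohda (2023) address this problem with a mixture model. Their Moment Matching SCM (MMSCM) matches the first $G$ sample moments of the units' pre-treatment series. They establish consistency as $T\to\infty$ and then $G\to\infty$, without a rate. They also suggest matching characteristic functions or minimizing a divergence.

When these procedures are applied to the empirical distribution of each series, they forget which observations came from the same period. This matters because panels usually contain a common time effect. Such an effect preserves the mixture model, and it cancels from any comparison within a period. It does not cancel once the periods are pooled.

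We find the exact order of this loss. Under the assumptions of Section 2, our contributions are the following.

- With $J\ge4$, a Gaussian random walk or a linear trend makes the MMSCM weights asymptotically biased for some true weights. The bound on the bias is the same for every fixed $G$ and every weighting of the moments.
- No pooled estimator beats $T^{-1/(4k-2)}$ uniformly over i.i.d. time effects, or $T^{-1/4}$ under a Gaussian random walk. In the generic case $k=J-1$, the first rate is $T^{-1/(4J-6)}$.
- A corrected form of characteristic function matching attains both rates without knowing the law of the time effects.

The rate lower bounds hold for every admissible family of error densities. They hold even if those densities and the realized time effects are known.

Section 2 sets out the model, and Section 3 defines pooled estimators. Section 4 treats finitely many moments, Section 5 gives the optimal rates, and Section 6 discusses their scope. The longer proofs are in the appendices.

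**Related work.** Fry (2024) removes the least squares bias with instruments, and observes that a diverging common factor cancels from contrasts within a period. Gunsilius (2023) matches distributions separately in each period, using many observations per unit. Neither method is pooled. We know of no earlier lower bound for pooled SCMs.

The closest mathematical work concerns data with missing labels. DeGroot and Goel (1980) study the information about a correlation coefficient in a broken sample. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determine when such a sample can be distinguished from two independent samples.

Han and Niles-Weed (2024) compare a shuffled sample with an i.i.d. sample, and with another shuffled sample that differs in one coordinate. They also use the Hoeffding decomposition. Their bound for two shuffled samples is exponential in a $\chi^2$ capacity and requires a finite $\chi^2$ diameter. In our problem that diameter is infinite, and the rates depend on obtaining the exact polynomial dependence on the spread of the time effects.

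Rigollet and Weed (2019) and Durot and Mukherjee (2024) obtain minimax rates for a monotone signal from shuffled data with a known noise law. Here the signal may be known, and the noise law is the target.

**Table 1.** Rates for the weights. The designs are defined in Section 2.2, and the second column assumes $J\ge4$.

| Time effects | Fixed number of moments | Best pooled estimator | Time order kept |
|---|---|---|---|
| i.i.d., worst case | Not uniformly consistent | $T^{-1/(4k-2)}$ | $T^{-1/2}$ |
| i.i.d. Beta, scale $\sigma$ | Inconsistent if $\sigma^{2k-2}/T\to\infty$ | $(\sigma+T\sigma^{2-2k})^{-1/2}$ | $T^{-1/2}$ |
| Gaussian random walk | Inconsistent | $T^{-1/4}$ | $T^{-1/2}$ |

## 2 Problem Setting

Unit $0$ is treated and units $1,\dots,J$ are untreated, with $J\ge3$ fixed. The pre-treatment periods are $t=1,\dots,T$, with $T\ge3$. Let $\Delta^J$ be the probability simplex and $\mathcal V=\{u\in\mathbb R^J:\sum_ju_j=0\}$.

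### 2.1 Observations

**Assumption 2.1.** The pre-treatment outcomes are
$$Y_{j,t}=\delta_t+U_{j,t},\qquad j=0,\dots,J.$$
The errors $U_{j,t}$ are mutually independent and independent of $\delta=(\delta_t)$, and $U_{j,t}$ has density $f_j$ supported on $[0,1]$. The densities $f_1,\dots,f_J$ are linearly independent and satisfy $1/M\le f_j\le M$ on $[0,1]$.

For $u\in\mathbb R^J$, write $f_u=\sum_{j=1}^Ju_jf_j$.

**Assumption 2.2 (Mixture model).** $f_0=f_w$ for some $w\in\Delta^J$.

Both assumptions hold throughout. The errors need not be centered, so their means act as unit effects.

### 2.2 Time Effects

We consider three designs.

- **(S)** The $\delta_t$ are i.i.d. with an arbitrary law. Rates are uniform over this law.
- **(S$_\sigma$)** The $\delta_t/\sigma$ are i.i.d. $\mathrm{Beta}(2k+1,2k+1)$, where $1\le\sigma\le T/\log T$ and $k$ is defined in Section 3.
- **(RW)** $\delta_0=0$, and the increments are i.i.d. $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$ fixed.

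Under (S$_\sigma$), division by $\sigma+1$ gives outcomes in $[0,1]$ that are i.i.d. over time and satisfy the mixture model with unique weights. This design therefore lies within the setting of Kato and Ohda.

### 2.3 Targets

We estimate $w$ and the distribution function $F_w$ of $f_w$. The latter is the counterfactual distribution net of the time effect. By linear independence, $\sup_y|F_w(y)-F_{w'}(y)|$ is comparable to the Euclidean distance $|w-w'|$, so the two targets have the same rates.

Constants $c,C>0$ may depend on $f_1,\dots,f_J$ and $\varsigma$. They do not depend on $T$, $w$, $\sigma$, or the law in (S), and $O_p$ statements are uniform in the same sense.

## 3 Recap of Moment Matching

Given positive numbers $v_1,\dots,v_G$, the MMSCM minimizes
$$\sum_{\gamma=1}^Gv_\gamma\Big|\frac1T\sum_{t=1}^T\Big(Y_{0,t}^\gamma-\sum_{j=1}^Jw_jY_{j,t}^\gamma\Big)\Big|$$
over $\Delta^J$. We study two larger classes.

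**Definition 3.1.** A *pooled statistic* is a measurable function of $\delta$, the untreated outcomes, and $(Y_{0,1},\dots,Y_{0,T})$ that is symmetric in the last $T$ arguments. It is a *$G$-moment statistic* if it depends on these arguments only through $\sum_tY_{0,t}^\gamma$ for $\gamma\le G$.

The MMSCM is a $G$-moment statistic, also after an affine normalization that is fixed or computed from the untreated units. Any method that compares the empirical distributions of the series is pooled, whichever distance it uses.

**Definition 3.2.** The *moment order* $k$ is the smallest integer such that $u\in\mathcal V$ and $\int x^\gamma f_u(x)\,dx=0$ for $\gamma=1,\dots,k$ imply $u=0$.

The order is finite by the Weierstrass theorem, because $\mathcal V$ is finite-dimensional. Counting equations gives $k\ge J-1\ge2$. Equality $k=J-1$ holds unless the determinant of the moments of orders $0,\dots,J-1$ vanishes.

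## 4 Asymptotic Bias with Finitely Many Moments

Fix $G$ and let $\pi(z)=(1,z,\dots,z^{G-1})^\top$. For a deterministic scale $\sigma_T$, put $z_t=\delta_t/\sigma_T$ and $\Gamma_T=T^{-1}\sum_t\pi(z_t)\pi(z_t)^\top$.

**Theorem 4.1.** Suppose that $\max_t|z_t|=O_p(1)$ and $\Gamma_T^{-1}=O_p(1)$. Let $w,w'\in\Delta^J$ be such that $f_w$ and $f_{w'}$ share their first $l\ge2$ moments. If $\sigma_T^{2l}/T\to\infty$, then
$$\sup_\Psi|\mathbb E_w\Psi-\mathbb E_{w'}\Psi|\to0,$$
where the supremum is over $G$-moment statistics with values in $[0,1]$.

The proof is in Appendix A. The conditions on $z_t$ hold in three cases of interest:

- for (RW), with $\sigma_T=\sqrt T$, by Donsker's theorem;
- for a linear trend with fixed nonzero slope, with $\sigma_T=T$;
- for (S$_\sigma$), with $\sigma_T=\sigma$.

In the first two cases $l=2$ suffices. Thus no fixed number of sample moments can separate two mixtures with the same mean and variance.

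**Corollary 4.2.** Let $J\ge4$, and let $\delta$ follow (RW) or a linear trend with fixed nonzero slope. For each $w\in\Delta^J$ with positive entries, there is $w'\ne w$ in $\Delta^J$ such that, for every fixed $G$ and every $G$-moment estimator $\widehat w\in\Delta^J$,
$$\liminf_{T\to\infty}\max\{|\mathbb E_w\widehat w-w|,\ |\mathbb E_{w'}\widehat w-w'|\}\ge|w-w'|/2.$$

*Proof.* Since $\dim\mathcal V\ge3$, we can move $w$ without changing the first two moments. Theorem 4.1 then gives $\mathbb E_w\widehat w-\mathbb E_{w'}\widehat w\to0$. ∎

The bound does not depend on $G$, so letting $G\to\infty$ after $T\to\infty$ does not help. This does not contradict consistency under one fixed stationary law. It shows that stationarity of the errors alone is not enough.

## 5 Optimal Rates for Pooled SCMs

### 5.1 Main Result

**Theorem 5.1.** Let
$$r_T=\begin{cases}T^{-1/(4k-2)}&\text{under (S)},\\ (\sigma+T\sigma^{2-2k})^{-1/2}&\text{under (S}_\sigma),\\ T^{-1/4}&\text{under (RW)}.\end{cases}$$

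(i) For every $T$, every pooled estimator satisfies
$$\sup\mathbb P_w(|\widehat w-w|\ge c\,r_T)\ge1/4.$$
The supremum is over $w\in\Delta^J$ and, under (S), over the law of $\delta_1$.

(ii) The pooled estimator (2) below, which uses only the observed outcomes, satisfies $|\widehat w-w|=O_p(r_T)$ in all three designs.

Under (S$_\sigma$), the rate is not monotone in $\sigma$. It deteriorates until $\sigma\asymp T^{1/(2k-1)}$, because the time effect smooths away the differences between units. It then improves, because widely spread time effects partly reveal the period of each observation.

### 5.2 Information in an Unordered Sample

It is not enough to bound the information in the treated unit's marginal distribution, since the untreated units reveal information about the realized $\delta$. We therefore work conditionally on $\delta$.

Choose a unit vector $v\in\mathcal V$ such that $h=f_v$ is orthogonal to all polynomials of degree at most $k-1$. Put $H(y)=\int_{-\infty}^yh$. For $m\in\mathbb Z$, define
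$$x_m=m/3,\qquad I_m=[x_m,x_{m+1}),\qquad B_m=\{t\le T:\delta_t\in I_m\},$$
and let $n_m=|B_m|$ and $N_m=n_{m-3}+\dots+n_m$.

Call $i$ *good* if $n_i\ge1$ and $n_l\ge n_i/4$ whenever $|l-i|\le3$. Let $R$ be the number of nonempty blocks $B_i$, and let $b$ be the number of periods outside the good blocks. Set
$$a_m=\int_{I_m}\Big(\sum_th(y-\delta_t)\Big)^2dy+\Big(\sum_tH(x_{m+1}-\delta_t)\Big)^2,$$
$$\mathcal I(\delta)=R+b+\sum_{m:N_m\ge1}\frac{a_m}{N_m}.$$

**Theorem 5.2.** For every fixed $\delta\in\mathbb R^T$, every $w\in\Delta^J$ with positive entries, and every bounded symmetric $\Psi(Y_{0,1},\dots,Y_{0,T})$,
$$\Big(\frac{d}{d\theta}\mathbb E_{w+\theta v}\Psi\,\Big|_{\theta=0}\Big)^2\le C\,\mathcal I(\delta)\operatorname{Var}_w\Psi.$$

The proof is in Appendix B. The last term of $\mathcal I$ measures the change in the expected empirical distribution. Apart from that term, a good block contributes only a bounded amount of information, however many periods it contains.

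**Proposition 5.3.** Under (S$_\sigma$), $\mathbb E\,\mathcal I(\delta)\le C(\sigma+T\sigma^{2-2k})$. Under (RW), $\mathbb E\,\mathcal I(\delta)\le C\sqrt T$.

The proof is in Appendix C.

*Proof of Theorem 5.1(i).* Consider (S$_\sigma$) or (RW). Take $w=(1/J,\dots,1/J)$ and $w'=w+\theta v$, where $\theta=c_0r_T$ and $c_0$ is small. Condition on $\delta$ and the untreated outcomes, whose joint law does not depend on the weights. Integrating Theorem 5.2 along the segment gives, for every pooled event $A$,
$$|\mathbb P_w(A)-\mathbb P_{w'}(A)|\le C\theta\sqrt{\mathbb E\,\mathcal I(\delta)}\le1/2.$$
For $A=\{|\widehat w-w|<\theta/2\}$, this yields $\mathbb P_w(A^c)+\mathbb P_{w'}(A)\ge1/2$. On $A$ we have $|\widehat w-w'|\ge\theta/2$, which proves the claim. For (S), use (S$_\sigma$) with $\sigma=T^{1/(2k-1)}$. ∎

### 5.3 Estimation of SC Weights

Let $\phi_j$ be the characteristic function of $f_j$, and define
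$$Z_j(\xi)=\sum_te^{\mathrm i\xi Y_{j,t}},\qquad\langle a,a'\rangle=\operatorname{Re}\int_{-1}^1a(\xi)\overline{a'(\xi)}\,\frac{d\xi}{\xi^2}.$$
The associated norm $\|\cdot\|$ gives a band-limited Cramér distance.

The sampling noise in $Z_j$ has expected squared norm $Tq_j$, where $q_j=\int_{-1}^1(1-|\phi_j|^2)\xi^{-2}d\xi$. Under large time effects, the signal can also be of order $T$. The measurement error problem that Kato and Ohda call implicit endogeneity then returns. We remove it by the usual correction to least squares (Fuller, 1987).

For each untreated unit $j$, choose two other untreated units $l\ne m$. Following the repeated-measurement idea of Kotlarski (1967), put
$$\widehat c_{jl}(\xi)=\Big|\frac1T\sum_te^{\mathrm i\xi(Y_{j,t}-Y_{l,t})}\Big|^2,\qquad\widehat s_j=\Big(\frac{\widehat c_{jl}\widehat c_{jm}}{\widehat c_{lm}}\Big)^{1/2},\qquad\widehat q_j=\int_{-1}^1\frac{1-\widehat s_j(\xi)}{\xi^2}\,d\xi.\tag{1}$$
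Here $\widehat s_j$ estimates $|\phi_j|^2$. The estimator is any measurable solution of
$$\widehat w\in\operatorname*{arg\,min}_{w\in\Delta^J}\Big\{\Big\|Z_0-\sum_{j=1}^Jw_jZ_j\Big\|^2-T\sum_{j=1}^J\widehat q_jw_j^2\Big\}.\tag{2}$$
Appendix D proves Theorem 5.1(ii).

## 6 Discussion

### 6.1 Keeping the Time Order

The slow rates come entirely from pooling. For $j\ne1$, including $j=0$, the average $T^{-1}\sum_te^{\mathrm i\xi(Y_{j,t}-Y_{1,t})}$ estimates $\phi_j\overline{\phi_1}$. For $j=1$, use $\widehat s_1$. These estimates do not involve $\delta$, and their $L^2[-1,1]$ errors are $O_p(T^{-1/2})$; see Step 1 of Appendix D for $\widehat s_1$.

The functions $\phi_j\overline{\phi_1}$, $j\ge1$, are linearly independent, and $\phi_0\overline{\phi_1}=\sum_jw_j\phi_j\overline{\phi_1}$. Least squares therefore recovers $w$ at rate $T^{-1/2}$ for arbitrary time effects.

### 6.2 Mean Treatment Effects

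If the error laws never change, difference-in-differences estimates the mean effect without knowing $w$. In that case our lower bounds concern only the weights and the counterfactual distribution.

The weights matter for means when units move differently after treatment. Suppose that, in a post-treatment period, the untreated units' independent errors have means $\mu\in\mathbb R^J$ and the mixture model still holds. For weights computed from pre-treatment data, the SC estimate of the effect has bias $(w-\mathbb E_w\widehat w)^\top\mu$. In Corollary 4.2, the larger of the two absolute biases is then asymptotically at least $|(w-w')^\top\mu|/2$.

### 6.3 Remaining Issues

Estimator (2) uses the time order of the untreated units to compute the $J$ numbers $\widehat q_j$. We do not show that the rates are attainable when that order is also discarded, although the lower bounds still apply. We also do not determine the optimal pooled rate for arbitrary deterministic time effects, or the behavior of the MMSCM when $G$ grows quickly with $T$.

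## 7 Conclusion

In the model studied here, a common time effect costs nothing in rate when units are compared within periods. It can cost a power of $T$ when their distributions are compared after pooling. The optimal pooled rates are $T^{-1/(4k-2)}$ over i.i.d. time effects and $T^{-1/4}$ under a Gaussian random walk. Neither more moments nor a different distance improves them.

## Appendix A. Proof of Theorem 4.1

Given $\delta$, the untreated outcomes are independent of the treated outcomes, and their law does not depend on the weights. By tightness, it suffices to treat deterministic time effects with $\max_t|z_t|\le K$ and $\Gamma_T\succeq I/K$. Passing to a subsequence, assume $\Gamma_T\to\Gamma$. Constants in this proof may depend on $K$ and $G$.

Write $\sigma=\sigma_T$, $U_t=U_{0,t}$, and $\Pi(z)=(z^\gamma/\gamma)_{\gamma=1}^G$, so that $\Pi'=\pi$. The first $G$ sample moments are in one-to-one correspondence with
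$$X=\frac{\sigma}{\sqrt T}\sum_t\{\Pi(z_t+U_t/\sigma)-\mathbb E_w\Pi(z_t+U_t/\sigma)\}.$$

**Weak convergence.** The summands, including the prefactor, are $O(T^{-1/2})$. By Taylor's formula, the covariance of $X$ tends to $\operatorname{Var}(U_1)\Gamma$, which is the same under $w$ and $w'$. The mean is zero under $w$ and $O(\sqrt T\sigma^{-l})=o(1)$ under $w'$. Lindeberg's theorem gives the same Gaussian limit in both cases.

**Smoothness.** We pass to total variation by splitting and integration by parts, as in Bally and Caramellino (2016). Let $\psi(x)=30x^2(1-x)^2$ on $[0,1]$. Both error densities dominate $\psi/(2M)$. We may therefore put each period in a random set $A$ independently with probability $1/(2M)$, and draw $U_t$ from $\psi$ when $t\in A$.

With probability tending to one, $T^{-1}\sum_{t\in A}\pi(z_t)\pi(z_t)^\top\succeq cI$. Condition on such an $A$ and on the errors outside it. For large $T$, the matrix
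$$\widetilde\Gamma=T^{-1}\sum_{t\in A}\pi(z_t+U_t/\sigma)\pi(z_t)^\top$$
has a uniformly bounded inverse.

For $a\in\mathbb R^G$, set $\nu_t=T^{-1/2}\pi(z_t)^\top\widetilde\Gamma^{-1}a$, and write $\partial_t=\partial/\partial U_t$. Then $\sum_{t\in A}\nu_t\partial_tX=a$. Since $\psi(0)=\psi(1)=0$, every smooth bounded $\varphi$ satisfies
$$\mathbb E[a^\top\nabla\varphi(X)]=-\mathbb E\Big[\varphi(X)\sum_{t\in A}\Big(\partial_t\nu_t+\nu_t\frac{\psi'}{\psi}(U_t)\Big)\Big].$$

We have $|\partial_t\nu_t|\le C|a|T^{-3/2}$. The variables $(\psi'/\psi)(U_t)$ are independent, centered and square integrable, so $T^{-1/2}\sum_{t\in A}(\psi'/\psi)(U_t)\pi(z_t)$ is bounded in $L^2$. The right side is thus at most $C|a|\sup|\varphi|$ in absolute value. Integrating along a segment and removing the conditioning gives
$$\mathrm{TV}(X,X+a)\le C|a|+o(1),$$
uniformly in $a$.

**Conclusion.** Let $\zeta$ be an independent standard normal vector. Under either weight vector, $\mathrm{TV}(X,X+\epsilon\zeta)\le C\epsilon+o(1)$. For fixed $\epsilon$, weak convergence and Scheffé's lemma show that the two laws of $X+\epsilon\zeta$ converge in total variation to the same limit. Let $\epsilon\to0$. ∎

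## Appendix B. Proof of Theorem 5.2

**Additional notation.** Write $Y_t=Y_{0,t}$, $S_t=[\delta_t,\delta_t+1]$, $h_t=h(\cdot-\delta_t)$, and $V=\operatorname{Var}\Psi$. The first two terms of the Hoeffding (1948) decomposition are
$$g_t(y)=\mathbb E[\Psi\mid Y_t=y]-\mathbb E\Psi,$$
$$g_{st}(y,y')=\mathbb E[\Psi\mid Y_s=y,Y_t=y']-g_s(y)-g_t(y')-\mathbb E\Psi.$$
The conditional expectations are defined everywhere by integrating out the other coordinates. Put $e_{st}=\mathbb E\,g_{st}(Y_s,Y_t)^2$ for $s\ne t$, $e_{tt}=0$, and $e(B,B')=\sum_{s\in B,t\in B'}e_{st}$. Orthogonality gives
$$\sum_t\mathbb E\,g_t(Y_t)^2+\sum_{s<t}e_{st}\le V.\tag{3}$$
The derivative to be bounded equals $\sum_t\int h_tg_t$.

For an interval $A$, let $[\varphi]_A^2=\min_{c\in\mathbb R}\int_A(\varphi-c)^2$. If $A$ and $A'$ have length at most $1$ and overlap in length at least $1/3$, comparing the two minimizing constants on the overlap gives
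$$[\varphi]_{A\cup A'}^2\le C([\varphi]_A^2+[\varphi]_{A'}^2).\tag{4}$$

**Step 1: Symmetry ties the functions $g_t$ together.** Since $\Psi$ is symmetric, so is $\mathbb E[\Psi\mid Y_s=y,Y_t=y']$ as a function of $(y,y')$. Hence
$$(g_s-g_t)(y)-(g_s-g_t)(y')=g_{st}(y',y)-g_{st}(y,y').$$
Square this identity and integrate over $A\times A$, where $A\subset S_s\cap S_t$ is an interval of length at least $1/3$. Both densities are at least $1/M$ on $A$, so
$$[g_s-g_t]_A^2\le6M^2e_{st}.\tag{5}$$

**Step 2: One function approximates them on all good blocks.** Let $K_i=I_{i+1}\cup I_{i+2}$. For $t\in B_i$, we have $K_i\subset S_t\subset K_{i-1}\cup K_{i+1}$. Let $\bar g_i$ be the average of $g_t$ over $t\in B_i$, or zero if $B_i$ is empty.

Choose constants $c_i$ recursively so that $\bar g_i+c_i$ and $\bar g_{i+1}+c_{i+1}$ have the same mean on $I_{i+2}$. Define $\beta=\bar g_i+c_i$ on $I_{i+1}$. If $n_in_{i+1}>0$, then (5) and convexity give
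$$[\beta-\bar g_i]_{K_i}^2\le[\bar g_{i+1}-\bar g_i]_{I_{i+2}}^2\le\frac{C\,e(B_i,B_{i+1})}{n_in_{i+1}}.\tag{6}$$

Now let $i$ be good, $t\in B_i$, and $l\in\{i-1,i,i+1\}$. Again by (5) and convexity,
$$[g_t-\bar g_l]_{S_t\cap K_l}^2\le C\,e(\{t\},B_l)/n_l.$$
The three intervals $S_t\cap K_l$ cover $S_t$, and consecutive ones overlap in a full cell. Combining the last display with (4), (6), and goodness yields
$$\sum_{t\in B_i}[g_t-\beta]_{S_t}^2\le C\mathcal E_i/n_i,\tag{7}$$
where $\mathcal E_i$ is the sum of $e_{st}$ over $s,t\in B_{i-1}\cup\dots\cup B_{i+2}$. By (3), $\sum_i\mathcal E_i\le CV$.

**Step 3: Splitting the derivative.** Call a period good if its block is good. Let $h^\circ$ be the sum of $h_t$ over the good periods. Then
$$\sum_t\int h_tg_t=\sum_{t\text{ not good}}\int h_tg_t+\sum_{t\text{ good}}\int h_t(g_t-\beta)+\int h^\circ\beta.$$
By (3) and Cauchy–Schwarz, the first term is at most $C\sqrt{bV}$ in absolute value. Since $\int h_t=0$, inequality (7) bounds the second by
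$$C\sum_{i\text{ good}}\sqrt{n_i}\sqrt{\mathcal E_i/n_i}\le C\sqrt{RV}.$$

**Step 4: The remaining term.** Define $a_m^\circ$ and $N_m^\circ$ as $a_m$ and $N_m$, using only the good periods. Let $H^\circ(y)=\int_{-\infty}^yh^\circ$, and let $\beta_m$ be the mean of $\beta$ on $I_m$. Summation by parts gives
$$\int h^\circ\beta=\sum_m\Big\{\int_{I_m}h^\circ(\beta-\beta_m)+H^\circ(x_{m+1})(\beta_m-\beta_{m+1})\Big\}.$$
The $m$th summand is at most $C\sqrt{a_m^\circ}\,[\beta]_{K_{m-1}}$ in absolute value, and it vanishes if $N_m^\circ=0$.

If $N_m^\circ>0$, goodness gives $n_{m-1},n_m\ge N_m^\circ/16$. By (6),
$$N_m^\circ[\beta]_{K_{m-1}}^2\le C\sum_{t\in B_{m-1}}\mathbb E\,g_t(Y_t)^2+C\,e(B_{m-1},B_m).$$
These bounds sum to at most $CV$. Hence
$$\Big(\int h^\circ\beta\Big)^2\le CV\sum_{m:N_m^\circ>0}a_m^\circ/N_m^\circ.$$

Finally, put $b_m=N_m-N_m^\circ$, so that $\sum_mb_m=4b$. If $N_m^\circ\le b_m$, then $a_m^\circ/N_m^\circ\le CN_m^\circ\le Cb_m$. Otherwise $N_m^\circ\ge N_m/2$ and $a_m^\circ\le2a_m+Cb_m^2$, so $a_m^\circ/N_m^\circ\le4a_m/N_m+Cb_m$. Summing over $m$ completes the proof. ∎

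## Appendix C. Proof of Proposition 5.3

Let $W_m=[x_{m-3},x_{m+1})$, so that $N_m$ counts the time effects in $W_m$. The term $a_m$ is built from sums $\sum_tg(\delta_t)$, where $g=h(y-\cdot)$ with $y\in I_m$, or $g=H(x_{m+1}-\cdot)$. These functions are uniformly bounded and vanish outside $W_m$. They integrate to zero because $k\ge2$. We read $0/0$ as $0$.

**Design (S$_\sigma$).** Let $\eta_\sigma$ be the density of $\delta_1$ and $P_m=\mathbb P(\delta_1\in W_m)$. Only $O(\sigma)$ of the $P_m$ are positive, and $R\le3\sigma+1$. Conditioning on $N_m$ gives
$$\mathbb E\frac{(\sum_tg(\delta_t))^2}{N_m}\le C+\frac{T(\mathbb Eg(\delta_1))^2}{P_m}.$$

The first $k$ iterated antiderivatives of $h$ are supported on $[0,1]$. Integrating by parts $k-1$ times and applying Cauchy–Schwarz, we obtain
$$(\mathbb Eg(\delta_1))^2\le CP_m\int_{W_m}(\eta_\sigma^{(k-1)})^2/\eta_\sigma.$$
For the Beta density, the same integral over $\mathbb R$ is a finite constant times $\sigma^{2-2k}$. Thus $\mathbb E\sum_ma_m/N_m\le C(\sigma+T\sigma^{2-2k})$.

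It remains to bound $b$. For a large constant $L$, any cell $I_i\subset[L,\sigma-L]$ satisfies $\mathbb P(\delta_1\in I_l)\ge\mathbb P(\delta_1\in I_i)/2$ for $0<|l-i|\le3$. Given $n_i+n_l=n$, the count $n_l$ is binomial with success probability at least $1/3$. By Chebyshev's inequality, the event $n_l<n_i/4$, which is $n_l<n/5$, has conditional probability at most $C/n$.

Each such cell therefore contributes at most $C$ to $\mathbb Eb$. The other cells have total probability at most $C\sigma^{-2k-1}$. Hence $\mathbb Eb\le C(\sigma+T\sigma^{-2k-1})$.

**Design (RW).** We claim that every $g$ with $|g|\le1$ and $\int g=0$ that vanishes outside $W_m$ satisfies
$$\mathbb E\frac{(\sum_tg(\delta_t))^2}{N_m}\le C\,\mathbb P(N_m\ge1).\tag{8}$$

We first check that this suffices. We have
$$\sum_m\mathbb P(N_m\ge1)\le4\,\mathbb ER\le C\big(1+\mathbb E\max_t|\delta_t|\big)\le C\sqrt T,$$
which handles $R$ and the terms $a_m/N_m$. If a nonempty block is not good, its cell lies in some $W_m$ whose largest and smallest cell counts differ by at least $3N_m/16$. Therefore
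$$b\le C\sum_m\ \sum_{i,l=m-3}^m(n_i-n_l)^2/N_m,$$
and (8) applies with $g=\mathbf 1_{I_i}-\mathbf 1_{I_l}$.

To prove (8), apply the strong Markov property at the first visit to $W=W_m$. We may start the walk at some $x\in W$ and let $N$ count its visits to $W$ at times $0,\dots,L-1$, for an arbitrary $L\ge1$.

*Sums over visits.* By recurrence, the successive positions $X_1=x,X_2,\dots$ in $W$ form a Markov chain. Its kernel $Q$ has a density that is symmetric, by path reversal, and bounded below, by considering a single step. The chain is thus uniformly ergodic with the uniform invariant law, and $\varphi=\sum_{r\ge0}Q^rg$ is bounded by a constant.

The sum $\Sigma_n=\sum_{r\le n}g(X_r)$ differs by at most $C$ from the martingale $\sum_{r=2}^n\{\varphi(X_r)-Q\varphi(X_{r-1})\}$, whose increments are bounded. Also, $N+1$ is a stopping time for the filtration of the walk at its visits. Burkholder's inequality and optional stopping give
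$$\mathbb E\max_{n\le K}\Sigma_n^4\le CK^2,\qquad\mathbb E\Sigma_N^2\le C(1+\mathbb EN)\le C\sqrt L.\tag{9}$$

*Few visits are unlikely.* Let $\tau$ be the return time to $W$. For $t=1,\dots,n$, consider the event that the walk is in $W$ at time $t$ and avoids $W$ for the next $n$ steps. These events are disjoint, and the density at time $t$ is at least $c/\sqrt t$ on $W$. It follows that $\mathbb P_{\rm unif}(\tau>n)\le C/\sqrt n$ under a uniform start.

Under this start, all excursion lengths have the same law. If $N\le K$, the first $K$ of them sum to at least $L$. Hence
$$\mathbb P_{\rm unif}(N\le K)\le K\,\mathbb E_{\rm unif}\min(\tau,L)/L\le CK/\sqrt L.$$
For two starting points in $W$, the laws of the path from time $1$ onward have a likelihood ratio with bounded second moment. Cauchy–Schwarz therefore gives $\mathbb P_x(N\le K)\le C(K/\sqrt L)^{1/2}$.

By (9) and Cauchy–Schwarz,
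$$\mathbb E_x[\Sigma_N^2/N;\ K/2<N\le K]\le C(K/\sqrt L)^{1/4}.$$
The sum over dyadic $K\le2\sqrt L$ is bounded. The event $N>\sqrt L$ contributes at most $\mathbb E\Sigma_N^2/\sqrt L\le C$. This proves (8). ∎

## Appendix D. Proof of Theorem 5.1(ii)

We use two classical inequalities.

- If a real function satisfies $|\psi^{(l)}|\ge1$ on an interval, with $l\ge1$, then $\{|\psi|\le a\}$ has measure at most $C_la^{1/l}$ there (Carbery, Christ and Wright, 1999).
- If a law has characteristic function $\chi$ and $0<\xi_0\le1$, then every interval of length $1/3$ has probability at most $C\xi_0^{-1}\int_{-\xi_0}^{\xi_0}|\chi|$ (Esseen, 1968).

**Additional notation.** Put $D(\xi)=\sum_te^{\mathrm i\xi\delta_t}$, $\mathcal N_j=Z_j-\phi_jD$, and $n^*=\max_mn_m$. For $u\in\mathcal V$, let
$$\phi_u=\sum_ju_j\phi_j,\qquad\omega_u(\xi)=|\phi_u(\xi)/\xi|^2,\qquad\Lambda(u)=\|\phi_uD\|^2=\int_{-1}^1\omega_u|D|^2.$$
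The quadratic form $\Lambda$ is positive definite, since $\phi_uD$ is a nonzero entire function when $u\ne0$. Let $\lambda$ be its minimum over unit vectors of $\mathcal V$.

**Step 1: A bound given $\delta$.** For $|\xi|\le1$, both $\widehat c_{jl}$ in (1) and $c_{jl}=|\phi_j\phi_l|^2$ lie in $[\cos^21,1]$. Moreover, $1-\widehat c_{jl}$ is a V-statistic of i.i.d. variables whose kernel is bounded by $2\xi^2$. Thus $\widehat c_{jl}$ and $\widehat s_j$ have root mean squared errors at most $C\xi^2/\sqrt T$, and $\widehat q_j-q_j=O_p(T^{-1/2})$.

Condition on $\delta$ and put $u=\widehat w-w$. For $(j,l)\ne(0,0)$, let $\Xi_{jl}=\langle\mathcal N_j,\mathcal N_l\rangle-T\widehat q_j\mathbf 1\{j=l\}$. Comparing the criterion (2) at $\widehat w$ and $w$ gives
$$\Lambda(u)\le4\max_j|\langle\phi_uD,\mathcal N_j\rangle|+C|u|\max_{j,l}|\Xi_{jl}|.\tag{10}$$

Expand $\langle\mathcal N_j,\mathcal N_l\rangle$ as a double sum over periods $s,t$. The function $(e^{\mathrm i\xi U_{j,s}}-\phi_j(\xi))/\xi$ and its derivative are bounded. Integration by parts therefore bounds the $(s,t)$ term by $C/(1+|\delta_s-\delta_t|)$.

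Unless $(j,s)=(l,t)$, this term is centered in each of its two independent arguments. The sum thus has mean $Tq_j\mathbf 1\{j=l\}$ and variance at most
$$C\sum_{s,t}(1+|\delta_s-\delta_t|)^{-2}\le CTn^*.$$
Hence $\Xi_{jl}=O_p(\sqrt{Tn^*})$.

For fixed $u'\in\mathcal V$, put $A(y)=\int_{-1}^1\phi_{u'}(\xi)D(\xi)\xi^{-1}e^{-\mathrm i\xi y}d\xi$. Then $\langle\phi_{u'}D,\mathcal N_j\rangle$ is the centered sum of the independent variables $\operatorname{Im}\int_{\delta_t}^{Y_{j,t}}A$. By Plancherel's identity, its variance is at most
$$\sum_t\int_{\delta_t}^{\delta_t+1}|A|^2\le Cn^*\Lambda(u').$$
Applying this to a $\Lambda$-orthonormal basis bounds the first term on the right of (10) by $O_p(\sqrt{n^*})\sqrt{\Lambda(u)}$. Since $|u|^2\le\Lambda(u)/\lambda$, we obtain, uniformly in $\delta$,
$$|\widehat w-w|=O_p\Big(\sqrt{n^*/\lambda}\,\big(1+\sqrt{T/\lambda}\big)\Big).\tag{11}$$

**Step 2: Lower bounds involving $\omega_u$.** From now on, $u$ is a unit vector in $\mathcal V$. The $l$th derivative of $\phi_u(\xi)/\xi$ at zero is $\mathrm i^{l+1}(l+1)^{-1}\int x^{l+1}f_u$. By Definition 3.2, its modulus is at least $c$ for some $l\le k-1$.

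Derivatives up to order $k$ are uniformly bounded. So the real or imaginary part of this $l$th derivative has modulus at least $c/2$ on an interval $\Omega=[-\xi_0,\xi_0]\subset[-1,1]$ that does not depend on $u$. The sublevel inequality, or a direct argument if $l=0$, gives
$$|\{\xi\in\Omega:\omega_u(\xi)\le\epsilon^{2k-2}\}|\le C\epsilon\qquad(\epsilon>0).\tag{12}$$

Now consider any law with characteristic function $\chi$ and largest cell probability $p$. Splitting into dyadic level sets in (12) shows that the integral of $1/\omega_u$ over $\{\xi\in\Omega:\omega_u>\epsilon^{2k-2}\}$ is at most $C\epsilon^{3-2k}$. Esseen's inequality and Cauchy–Schwarz yield
$$p\le C\epsilon+C\Big(\epsilon^{3-2k}\int_\Omega\omega_u|\chi|^2\Big)^{1/2}.$$
Taking $\epsilon$ to be a small multiple of $p$ gives
$$\int_\Omega\omega_u|\chi|^2\ge c\,p^{2k-1}.\tag{13}$$

**Step 3: I.i.d. time effects.** Apply (13) to the law of $\delta_1$. Then
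$$\bar\Lambda(u):=\mathbb E\Lambda(u)=T\int_{-1}^1\omega_u+T(T-1)\int_{-1}^1\omega_u|\chi|^2\ge cT(1+Tp^{2k-1}).$$

For any function $a(x)=\int_{-1}^1\alpha(\xi)e^{\mathrm i\xi x}d\xi$, we have
$$\mathbb E|a(\delta_1)|^2\le p\sum_m\sup_{I_m}|a|^2\le Cp\int_{\mathbb R}(|a|^2+|a'|^2)\le Cp\int_{-1}^1|\alpha|^2.$$
Up to an additive constant, $\Lambda(u)=\sum_{s\ne t}\kappa(\delta_s-\delta_t)$, where $\kappa(x)=\int_{-1}^1\omega_u(\xi)e^{\mathrm i\xi x}d\xi$. Apply the last inequality to the kernel and its first projection in the variance formula for U-statistics. This gives
$$\operatorname{Var}\Lambda(u)\le Cp\Big(T^3\int_{-1}^1\omega_u^2|\chi|^2+T^2\int_{-1}^1\omega_u^2\Big)\le CTp\,\bar\Lambda(u).$$
Consequently,
$$\frac{\operatorname{Var}\Lambda(u)}{\bar\Lambda(u)^2}\le\frac{Cp}{1+Tp^{2k-1}}\le CT^{-1/(2k-1)}.$$
Polarization in a $\bar\Lambda$-orthonormal basis shows that $\Lambda\ge\bar\Lambda/2$ on all of $\mathcal V$ with probability tending to one.

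For an integer $r\ge1$, a union bound gives $\mathbb P(n^*\ge r)\le\binom Trp^{r-1}\le eT(eTp/r)^{r-1}$. Hence $n^*=O_p(Tp+\log T)$, and (11) becomes
$$|\widehat w-w|^2=O_p\Big(\frac{p+T^{-1}\log T}{1+Tp^{2k-1}}\Big).$$
This is $O_p(T^{-1/(2k-1)})$ uniformly over all laws, which settles (S). Under (S$_\sigma$), we have $p\asymp1/\sigma$ and $\sigma\le T/\log T$, which gives the stated rate.

**Step 4: The random walk.** Fix $\xi\ne0$ and put $\rho=e^{-\varsigma^2\xi^2/2}$. The variables $\cos(\xi\delta_t)-\rho\cos(\xi\delta_{t-1})$ are bounded martingale differences, and their sum is $(1-\rho)\operatorname{Re}D(\xi)+O(1)$. Their average conditional variance tends to a positive constant, because $\xi\delta_t$ modulo $2\pi$ is uniformly ergodic. By the martingale central limit theorem,
$$\lim_{\epsilon\downarrow0}\limsup_{T\to\infty}\mathbb P(|D(\xi)|^2<\epsilon T)=0.$$

Integrate over $\xi\in\Omega$ and apply Markov's inequality. For small $\epsilon$ and large $T$, with probability arbitrarily close to one, $|D|^2\ge\epsilon T$ on at least half of $\Omega$. By (12), the integral of $\omega_u$ over any such set is at least $c$, for all unit $u$. Thus $T/\lambda=O_p(1)$.

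To bound $n^*$, embed the walk in a Brownian motion. Let $\iota_t$ indicate that the motion stays within distance $1$ of $\delta_t$ during $[t,t+1]$, and let $p_0=\mathbb E\iota_t>0$. Martingale orthogonality gives
$$\sum_m\mathbb E\Big(\sum_{t\in B_m}(\iota_t-p_0)\Big)^2\le T.$$
Also, $\sum_{t\in B_m}\iota_t$ is at most the time that the motion spends in an interval of length $3$ before $T+1$. Brownian local time is continuous and compactly supported in space (Trotter, 1958). By scaling, the maximum of these occupation times over $m$ is $O_p(\sqrt T)$.

Therefore $n^*=O_p(\sqrt T)$, and (11) gives $|\widehat w-w|=O_p(T^{-1/4})$. ∎

## References

- Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105.
- Bai, Z., and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131.
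- Bally, V., and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22.
- Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12.
- DeGroot, M. H., and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics*, 8.
- Durot, C., and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9.
- Ferman, B., and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics*, 12.
- Fry, J. (2024). A method of moments approach to asymptotically unbiased synthetic controls. arXiv:2312.01209.
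- Fuller, W. A. (1987). *Measurement Error Models*. Wiley.
- Gunsilius, F. F. (2023). Distributional synthetic controls. *Econometrica*, 91.
- Han, Y., and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.
- Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
- Kato, M., and Ohda, A. (2023). Asymptotically unbiased synthetic control methods by moment matching. arXiv:2307.11127.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20.
- Rigollet, P., and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 8.
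- Trotter, H. F. (1958). A property of Brownian motion paths. *Illinois Journal of Mathematics*, 2.
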